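# GLOBAL OPTIMA OF LOCAL AND UNBALANCED TRANSPORT AUTOENCODERS: A NONLINEAR ECKART–YOUNG THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which features minimize a reconstruction error plus a latent transport cost between neighbors. The minimum is taken over all encoders and all 1-Lipschitz decoders, with no restriction on architecture. For Gaussian data there is a threshold on the transport weight. Above it, shrunken principal component analysis (PCA) is an exact global minimizer. Below it, a curved decoder beats every linear autoencoder by fitting noise. We find the threshold exactly when neighbors carry independent noise, and within a factor of 16 otherwise. It depends on neither the ambient nor the latent dimension. For a class of non-Gaussian signals, we prove that the global minimizer keeps the signal and discards the noise exactly. We also solve the unbalanced clustering model with learned anchors on Gaussian data, above an explicit temperature and under a sharp spectral condition. Finally, we show that near-minimizers recover the clusters of a separated Gaussian mixture.

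## 1 INTRODUCTION

Feature learning seeks a low-dimensional code that keeps the structure of data and drops the noise. For linear maps, the Eckart–Young theorem identifies the best code as PCA. Nonlinear autoencoders have no such theorem unless they are regularized, since a decoder can reduce the reconstruction error simply by winding through the noise.

The local and unbalanced optimal transport model, LUOP (Anonymous), regularizes an autoencoder by the cost of moving each code to the codes of its neighbors or to learned anchors. Its guarantees compare the empirical loss with the expected loss. They do not say what a minimizer of the expected loss looks like, and its authors note that their nonconvex network step is not solved globally. They also report that a single linear layer sometimes outperforms a deep network.

This leaves a basic question open. When a deep model reaches a lower loss than a linear one, has it found structure or fitted noise? We answer it by computing global minimizers over all nonlinear autoencoders. Our contributions are the following.

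- We prove a nonlinear Eckart–Young theorem for the local transport objective, with a stability estimate and a converse.
- We prove exact noise rejection for non-Gaussian signals, where the optimal encoder is generally nonlinear. The admissible noise level per coordinate does not depend on the ambient dimension.
- We determine when the unbalanced anchor model, above an explicit temperature, gains nothing from spurious clusters or curvature. We also show that local transport finds true clusters.

## 2 RELATED WORK

Bourlard & Kamp (1988) and Baldi & Hornik (1989) connected PCA to autoencoders with linear decoders, and Kunin et al. (2019) added weight decay. Unconstrained nonlinear autoencoders can make the reconstruction error on a manifold arbitrarily small (Kvalheim & Sontag, 2024). Sharp nonlinear results are available for particular shallow architectures (Shevchenko et al., 2023; Cui & Zdeborová, 2023; Conde Mendes et al., 2026). PCA has also been argued to solve a different variational problem for smooth embeddings (arXiv:2511.22128).

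Our objective contains the contractive penalty of Rifai et al. (2011). It also contains the latent-norm penalty with a spectrally normalized decoder of Ghosh et al. (2020). Alain & Bengio (2014) analyzed a contractive penalty without a bottleneck. To our knowledge, the global optimum with a bottleneck and arbitrary nonlinear maps was not known for these objectives. Our converse follows the second-variation approach to principal curves (Duchamp & Stuetzle, 1996; Kirov & Slepčev, 2017).

Our starting tool is the theorem of Mourtada (2023) that contractions decrease the Wills functional, which extends the Sudakov–Fernique inequality. The Gaussian form of that functional is due to Vitale (1996). Lemma 1 is Mourtada's comparison with an offset, and the new steps are Lemmas 2–5. The spectral gap between linear and higher Hermite polynomials is classical; see Nicollier et al. (2026) for its use in self-supervised learning. The temperature in Theorem 4 parallels that of Rose et al. (1990).

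## 3 GLOBAL OPTIMA OF TRANSPORT AUTOENCODERS

### 3.1 PRELIMINARIES

Fix $1\le d<m$. An *autoencoder* is a pair $(f,g)$, where $f:R^m\to R^d$ is square-integrable under the data law and $g:R^d\to R^m$ is 1-Lipschitz. We write $h=g\circ f$.

Some bound on the decoder is necessary. Replacing $(f,g)$ by $(\delta f,g(\cdot/\delta))$ preserves the reconstruction and sends the transport cost to zero. A Lipschitz bound $L$ reduces to our case after the transport weight is divided by $L^2$.

### 3.2 PROBLEM FORMULATION

Let $X$ be a data point, $Y$ a neighbor of $X$, and $\beta>0$. We study

$$J(f,g)=E\|X-h(X)\|^2+T(f),\qquad T(f)=\tfrac\beta2E\|f(X)-f(Y)\|^2.\tag{1}$$

This is the population form of the network step (7) of LUOP, with squared errors. Theorems 1 and 2 use the following assumptions.

*A0: $X\sim N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(s_1,\dots,s_m)$ and $s_1\ge\dots\ge s_m>0$.*

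*A1: $Y_i=\rho_iX_i+\sqrt{1-\rho_i^2}\,X_i'$, where $X'$ is an independent copy of $X$ and $0\le\rho_i<1$. We set $a_i=\beta(1-\rho_i)$. We also allow infinitesimal neighborhoods, meaning $T(f)=\beta E\|\nabla f(X)\|^2$ for Sobolev $f$. In that case $a_i=\beta/s_i$ and $\rho_i=1$.*

*A2: $a_1\le\dots\le a_m$ and $a_1s_1\ge\dots\ge a_ds_d$. If $\rho_{d+1}>0$, then also $a_ds_d\ge a_{d+1}s_{d+1}$.*

A2 holds for constant $\rho_i$ and for infinitesimal neighborhoods. It also holds for the entropic transport plan from the data law to itself with kernel $e^{-\|x-y\|^2/2\epsilon}$, for which $s_i(1-\rho_i^2)=\epsilon\rho_i$. In terms of the orthonormal Hermite coefficients $f_\alpha$ of $f$,

$$T(f)=\sum_\alpha w_\alpha\|f_\alpha\|^2,\qquad w_\alpha=\beta\Big(1-\prod_i\rho_i^{\alpha_i}\Big),\tag{2}$$

with $w_\alpha=\sum_i\alpha_ia_i$ in the infinitesimal case.

### 3.3 OPTIMIZATION OVER LINEAR AUTOENCODERS

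Put $c_i=1/(1+a_i)$ and $e_i=a_ic_i^2s_i$. Shrunken PCA and its loss are

$$f^*(x)=(c_ix_i)_{i\le d},\qquad g^*(z)=(z,0),\qquad J^*=\mathrm{tr}\,\Sigma-\sum_{i\le d}c_is_i.\tag{3}$$

Thus $e_i$ is the transport cost of the $i$-th feature and $c_is_i$ is its net gain.

No affine autoencoder does better. Indeed, $T(f)\ge T(h)$. If $h$ has linear part $H$, this gives

$$J\ge\mathrm{tr}\,\Sigma-\sum_{i\le m}c_is_i+\big\|H\,\mathrm{diag}(\sqrt{s_i/c_i})-\mathrm{diag}(\sqrt{c_is_i})\big\|^2.$$

Since $H$ has rank at most $d$, the Eckart–Young theorem yields $J\ge J^*$.

### 3.4 THEORETICAL ANALYSIS OF NONLINEAR AUTOENCODERS

We first give two conditions under which no nonlinear autoencoder improves on (3).

**Theorem 1**. *Assume A0–A2 and at least one of*

$$\text{(C1)}\quad(1+a_{d+1})\,e_d\ge s_{d+1},\qquad\qquad\text{(C2)}\quad(1+\rho_{d+1})\,a_{d+1}^2\ge(1+a_{d+1})^2.$$

*Then every autoencoder satisfies*

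$$J(f,g)\ge J^*+\eta\,E\|h(X)-h^*(X)\|^2,\tag{4}$$

*where $h^*=g^*\circ f^*$. Here $\eta=\min\{1,\,1+a_{d+1}-s_{d+1}/e_d\}$ under (C1), and $\eta=(1-e_{d+1}/e_d)/2$ under (C2). In both cases $\eta\ge0$.*

Appendix A.3 contains the proof. Condition (C1) says that the transport cost of the last kept feature is at least the net gain of the first discarded one. Condition (C2) needs no eigengap, so it covers white noise. When $\eta>0$, every near-minimizer reconstructs almost as shrunken PCA does.

For the converse, let $w(\ell)$ be the weight in (2) with $\alpha_d=\ell-1$, $\alpha_{d+1}=1$ and all other $\alpha_i=0$. Both (C1) and (C2) persist as $\beta$ increases. Let $\beta_0\in(0,\infty]$ be the least $\beta$ at which one of them holds.

**Theorem 2**. *Assume A0–A2. If some integer $\ell\ge2$ satisfies*

$$(1+w(\ell))\,(a_d+1/\ell)\,c_d^2s_d<s_{d+1},\tag{5}$$

*then a smooth nonlinear autoencoder has $J<J^*$. Such an $\ell$ exists whenever $\beta<\beta_0/16$. If $\rho_{d+1}=0$, it exists whenever $\beta<\beta_0$, so (C1) is necessary and sufficient for the optimality of (3).*

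Appendix A.4 contains the proof. The threshold involves only $s_d,s_{d+1},\rho_d$ and $\rho_{d+1}$. Adding any number of further noise directions does not move it.

We now replace A0–A2 by a model with a non-Gaussian signal. It describes neighbors that are related through the signal and have independent noise.

*A3: $X=(U,V)$ and $Y=(U',V')$, where $(U,U')$ is an exchangeable square-integrable pair in $R^d$. Given $(U,U')$, the vectors $V,V'$ are independent centered Gaussians with covariances $S(U),S(U')\preceq tI$.*

Let $\varphi^*$ minimize the strictly convex noise-free objective

$$E\|U-\varphi(U)\|^2+\tfrac\beta2E\|\varphi(U)-\varphi(U')\|^2.$$

Put $W=\varphi^*(U)$ and $W'=\varphi^*(U')$.

**Theorem 3**. *Assume A3 and let $\varphi^*$ be injective. Suppose that there are $b>0$, $\Lambda\ge1$ and a finite measure $\pi$ such that, with $\gamma_\zeta=N(\zeta,b^2I_d)$,*

$$\mathrm{law}(W)\le\int\gamma_\zeta\,\pi(d\zeta),\qquad\int\gamma_\zeta\otimes\gamma_\zeta\,\pi(d\zeta)\le\Lambda\,\mathrm{law}(W,W').\tag{6}$$

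*If $\Lambda^2t\le\beta(1-\eta+\beta)b^2$ for some $\eta\in[0,1]$, then (4) holds with $f^*(u,v)=\varphi^*(u)$, $g^*(z)=(z,0)$ and $J^*=J(f^*,g^*)$.*

*Injectivity and (6) hold for every sufficiently small $\beta$ when $(U,U')$ has density proportional to $p(u)p(u')e^{-\|u-u'\|^2/2\epsilon}$, where $p$ is any density with finite variance and Lipschitz logarithm.*

Appendix A.5 contains the proof. Examples of such $p$ include all finite mixtures of Student $t$ densities with finite variance. The optimal feature determines $U$ and does not depend on $V$, although the total noise energy may be arbitrarily large.

For an isotropic Gaussian signal with constant correlation $\rho_d$, one can take $\Lambda=1$ and $b^2=(1-\rho_d)c_d^2s_d$. The condition with $\eta=0$ is then (C1), so it cannot be weakened in general.

### 3.5 EXTENSIONS TO THE CLUSTERING PROBLEM

Let $\mu$ be the data law and $q=(q_1,\dots,q_k)$ a fixed probability vector. The population form of the anchor model (10) of LUOP, with squared errors, is

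$$J^c=E_{x\sim p}\Big[\|x-h(x)\|^2+\beta\sum_jp_{j|x}\|f(x)-z_j\|^2+\lambda_1\mathrm{KL}(p_{\cdot|x}\|q)\Big]+\lambda_2\mathrm{KL}(p\|\mu),\tag{7}$$

where $\lambda_1,\lambda_2>0$. It is minimized jointly over $f,g$, the anchors $z_j$, the assignments $p_{j|x}$ and the reweighted law $p$. Put $c=1/(1+\beta)$ and

$$Q(x)=\sum_i\kappa_ix_i^2,\qquad\kappa_i=1-c\ \ (i\le d),\qquad\kappa_i=1\ \ (i>d).\tag{8}$$

The *linear configuration* consists of $f(x)=c(x_1,\dots,x_d)$, $g(z)=(z,0)$, $z_j=0$, $p_{j|x}=q_j$ and $p\propto e^{-Q/\lambda_2}\mu$.

**Theorem 4**. *Assume A0 and put $\lambda_0=2(1-c)s_1$. Suppose that $1/\lambda_1\le1/\lambda_0+1/\lambda_2$. For any number of anchors, the linear configuration is a global minimizer of (7) if and only if*

$$\beta\,(s_d-s_{d+1})\ge s_{d+1}.\tag{9}$$

*Moreover, suppose that (9) holds and $\lambda_1\ge\lambda_0$. Fix any $f,g,z_j$, and let $L(x)$ be the minimum of the bracket in (7) over $p_{\cdot|x}$. For independent samples $x^1,\dots,x^n$ from $\mu$, with probability at least $1-\tau$,*

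$$\frac1n\sum_{i}L(x^i)\ge\frac1n\sum_iQ(x^i)-\frac{\lambda_0\ln(1/\tau)}n.\tag{10}$$

Appendix A.6 contains the proof. By (10), a held-out improvement of more than $\lambda_0\ln(1/\tau)/n$ over the linear loss rejects the Gaussian model at level $\tau$, whatever network achieved it.

We next consider data with true clusters. Let $\mu=\sum_{j\le k}\pi_jN(\theta_j,\Sigma_j)$, where $0\prec\Sigma_j\preceq I$ and $10\le\Delta\le\|\theta_j-\theta_l\|\le D$ for $j\ne l$. We use infinitesimal neighborhoods, which require no labels. Let $E_j$ denote expectation under component $j$. Let $h_j^*$ be the shrunken PCA reconstruction of that component, and $\eta_j$ its constant under (C2).

**Theorem 5**. *Let $\beta\ge3\sqrt d$, and let $(f,g)$ be within $\delta$ of the infimum of $J$. Put*

$$\varepsilon=\delta+C\beta k^3(d+D^2)e^{-\Delta^2/64},$$

*where $C$ is a suitable universal constant. Then $\sum_j\pi_j\eta_jE_j\|h-h_j^*\|^2\le\varepsilon$. If $\varepsilon\le\min_j\pi_j$, then assigning $f(X)$ to the nearest of the anchors $z_j=E_jf$ gives the wrong component with probability at most*

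$$\frac{16}{\Delta^2}\Big(\frac{4d}{\beta^2}+\frac{2\varepsilon}\beta\Big).$$

Appendix A.7 contains the proof. A single autoencoder therefore separates the clusters and fits a separate PCA to each cluster that has an eigengap. This holds even for $d=1$, and no bound involves $m$.

## 4 EXAMPLES

Table 1 specializes Theorems 1 and 2. The converses in its last two rows use $\ell=2$.

Table 1: Thresholds for several neighborhoods

| Setting | Shrunken PCA is optimal | A nonlinear model is better |
|---|---|---|
| All $\rho_i=0$ (latent-norm penalty) | $\beta(s_d-s_{d+1})\ge s_{d+1}$ | otherwise |
| $\rho_{d+1}=0$ | $(1+\beta)e_d\ge s_{d+1}$ | otherwise |
| Infinitesimal | $\beta\ge(1+\sqrt2)s_{d+1}$ | $\beta\le s_{d+1}/5$ |
| Infinitesimal, $s_d=s_{d+1}$ | $\beta\ge(1+\sqrt2)s_d$ | $\beta<s_d/\sqrt2$ |
| All $\rho_i=\rho$, $s_d=s_{d+1}$ | $\beta\rho(1-\rho)\ge1+\sqrt2$ | $\beta\rho(1-\rho)\le1/2$ |

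The first and last rows show what locality contributes. On white noise, no latent-norm penalty is strong enough to make the linear solution optimal. Any positive correlation between neighbors makes it optimal at a finite weight.

## 5 CONCLUSIONS AND FURTHER WORK

We have computed global minimizers of transport autoencoders without restricting their architecture. The results concern squared errors and, apart from (10), population objectives. They do not show that gradient methods reach the minimizer. Two questions remain open. One is the exact threshold when $\rho_{d+1}>0$. The other is joint optimization over neighbor weights in (1), since we optimize the transport plan only in the anchor model (7).

# A APPENDIX

## A.1 NOTATIONS

Table 2: Notation used in the proofs

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |
| $\mathrm{Var}\,Z$ | $E\lVert Z-EZ\rVert^2$ |
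| $\mathrm{tr}_dS$ | sum of the $d$ largest eigenvalues of $S$ |
| $\omega,\omega'$ | independent standard Gaussian vectors |
| $g$ | an arbitrary 1-Lipschitz map from $R^d$ to $R^m$ |

We use four standard facts (Boucheron et al., 2013).

- By Jensen's inequality, adding independent centered noise cannot decrease the expectation of a convex function.
- Gaussian concentration gives $Ee^{F(\omega)-EF(\omega)}\le e^{\mathrm{Lip}(F)^2/2}$.
- The Gaussian Poincaré inequality gives $\mathrm{Var}\,F(\omega)\le E\|\nabla F(\omega)\|^2$.
- The Gibbs inequality gives $E_pF\le\mathrm{KL}(p\|\nu)+\ln E_\nu e^F$.

## A.2 GAUSSIAN COMPARISON INEQUALITIES

**Lemma 1 (after Mourtada, 2023)**. *For $t>0$ and continuous $\chi:R^d\to R$,*

$$\int_{R^m}\sup_ze^{-(\|x-g(z)\|^2+\chi(z))/2t}\frac{dx}{(2\pi t)^{m/2}}\le\int_{R^d}\sup_ze^{-(\|u-z\|^2+\chi(z))/2t}\frac{du}{(2\pi t)^{d/2}}.$$

*Proof.* By scaling, take $t=1$. By monotone convergence, let $z$ range over a finite set. For $\tau\in[0,1]$, let $(G^\tau_z)_z$ be Gaussian with covariance

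$$\Gamma^\tau_{zz'}=(1-\tau)\langle g(z),g(z')\rangle+\tau\langle z,z'\rangle$$

and mean $-(\Gamma^\tau_{zz}+\chi(z))/2$. The two sides of the lemma equal $E\max_ze^{G_z^\tau}$ at $\tau=0$ and $\tau=1$.

For $r\ge1$, let $F(y)=(\sum_ze^{ry_z})^{1/r}$. Its partial derivatives satisfy $F_{zz'}\le0$ for $z\ne z'$, and $\sum_{z'}F_{zz'}=F_z$. Gaussian integration by parts gives

$$\frac d{d\tau}EF(G^\tau)=\frac12\sum_{z,z'}\dot\Gamma_{zz'}EF_{zz'}-\frac12\sum_z\dot\Gamma_{zz}EF_z=-\frac14\sum_{z,z'}\big(\|z-z'\|^2-\|g(z)-g(z')\|^2\big)EF_{zz'}.$$

This is nonnegative. Letting $r\to\infty$ finishes the proof. ∎

The next lemma converts this volume comparison into a bound under an anisotropic Gaussian law. For $a>0$, put $c=1/(1+a)$ and define $Q$ by (8). Set

$$\begin{aligned}D_g(x)&=Q(x)-\inf_z\big(\|x-g(z)\|^2+a\|z\|^2\big)\\&=\sup_z\big(2\langle x,g(z)\rangle-\|g(z)\|^2-a\|z\|^2\big)-c\sum_{i\le d}x_i^2.\end{aligned}$$

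**Lemma 2**. *Let $\xi\sim N(0,\mathrm{diag}(\sigma_i))$, where $\sigma_1\ge\dots\ge\sigma_m$, $\sigma_d>0$ and $(1-c)\sigma_d\ge\sigma_{d+1}$. Then $Ee^{D_g(\xi)/\lambda}\le1$ for every $\lambda\ge2(1-c)\sigma_1$.*

*Proof.* Put $t=(1-c)\sigma_d$. The function $e^{D_g/\lambda}$ is convex in the last $m-d$ coordinates. By adding noise, we may assume that $\sigma_i=t$ for $i>d$. Let $\zeta\sim N(0,\sigma_dI_d)$.

(a): Suppose first that $Eg(c\zeta)=0$. Write $\xi=y+w$, where $w\sim N(0,\mathrm{diag}(\sigma_dI_d,tI_{m-d}))$ and $y\in R^d\times\{0\}$ is independent of $w$. The density of $w$ is $(1-c)^{d/2}(2\pi t)^{-m/2}e^{-Q(w)/2t}$.

Fix $y$ and let $\phi(z)=(1-c)\langle y,g(z)\rangle$. This function is Lipschitz with constant $K=(1-c)\|y\|$. Expanding squares gives

$$D_g(y+w)=Q(w)-c(1-c)\|y\|^2-\inf_z\big(\|w+cy-g(z)\|^2+a\|z\|^2-2\phi(z)\big).$$

For $u,z\in R^d$,

$$\|u-z\|^2+a\|z\|^2-2\phi(z)=(1-c)\|u\|^2+\frac{\|z-cu\|^2}c-2\phi(z)\ge(1-c)\|u\|^2-2\phi(cu)-cK^2.$$

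In $E_we^{D_g(y+w)/2t}$, the term $Q(w)$ cancels against the density. Lemma 1 with $\chi(z)=a\|z\|^2-2\phi(z)$ therefore gives

$$E_we^{D_g(y+w)/2t}\le\exp\Big(\frac{cK^2-c(1-c)\|y\|^2}{2t}\Big)\,Ee^{\phi(c\zeta)/t}.$$

The first factor equals $\exp(-c^2(1-c)\|y\|^2/2t)$. Since $E\phi(c\zeta)=0$, Gaussian concentration bounds the second by

$$\exp\big(c^2K^2\sigma_d/2t^2\big)=\exp\big(c^2(1-c)\|y\|^2/2t\big).$$

The factors cancel, so $Ee^{D_g(\xi)/2t}\le1$.

(b): In general, write $g=g_0+b$ with $Eg_0(c\zeta)=0$. Then $D_g(x+b)=D_{g_0}(x)+Q(x+b)-Q(x)$. Put $r_i=1-2\kappa_i\sigma_i/\lambda$ and $r=1-2t/\lambda$, so that $0\le r_i\le r$. Translating the Gaussian density by $b$ gives

$$Ee^{D_g(\xi)/\lambda}=E\big[e^{D_{g_0}(\xi)/\lambda}R\big],\qquad R=\exp\Big(-\sum_i\frac{r_i(2b_i\xi_i+b_i^2)}{2\sigma_i}\Big).$$

If $r=0$, part (a) applies directly. Otherwise,

$$ER^{1/r}=\exp\Big(\sum_i\Big(\frac{r_i^2}{r^2}-\frac{r_i}r\Big)\frac{b_i^2}{2\sigma_i}\Big)\le1.$$

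Hölder's inequality with exponents $\lambda/2t$ and $1/r$, together with (a), finishes the proof. ∎

**Lemma 3**. *Let $\xi\sim N(0,S)$, where $S$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_m$. Let $a>0$ and $\kappa\ge0$ satisfy $a\sigma_d\ge(\kappa+a)\sigma_{d+1}$. Then*

$$E\sup_z\big(2\langle\xi,g(z)\rangle-\kappa\|g(z)\|^2-a\|z\|^2\big)\le\frac{\mathrm{tr}_dS}{\kappa+a}.\tag{11}$$

*Consequently, every square-integrable $Z\in R^d$, however it depends on $\xi$, satisfies*

$$2E\langle\xi,g(Z)\rangle\le\kappa\,\mathrm{Var}\,g(Z)+a\,\mathrm{Var}\,Z+\frac{\mathrm{tr}_dS}{\kappa+a}.\tag{12}$$

*Proof.* Rotate so that $S$ is diagonal. The supremum is convex in $\xi$. By adding arbitrarily small noise to the first $d$ coordinates, we may assume that $\sigma_d>0$.

For $\kappa>0$, apply Lemma 2 to $\xi/\kappa$ with parameter $a/\kappa$. Jensen's inequality gives $ED_g(\xi/\kappa)\le0$, which is (11).

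For $\kappa=0$, take $\kappa'>0$ and add noise that multiplies the first $d$ variances by $(\kappa'+a)/a$. The previous case bounds the left side of (11), with $\kappa'$ in place of $\kappa$, by $\mathrm{tr}_dS/a$. Let $\kappa'\downarrow0$ and use monotone convergence.

For (12), apply (11) to $g(\cdot+EZ)-Eg(Z)$ and evaluate at $z=Z-EZ$. ∎

For $\kappa>0$, Lemma 3 needs an eigengap. The next lemma removes this need when the nonlinear part of the code is charged more than its linear part.

**Lemma 4**. *Let $a,\rho>0$ and $c=1/(1+a)$ satisfy $(1+\rho)(1-c)^2\ge1$. Let $Z\in R^d$ be a square-integrable function of $\omega\in R^m$, and put $A=E[Z\omega^T]$. Let $P$ be an orthogonal projection of rank $d$ with $AP=A$. For every diagonal matrix $M$,*

$$\begin{aligned}\mathrm{Var}\,g(Z)&+a\big((1+\rho)\mathrm{Var}\,Z-\rho\|A\|^2\big)-2E\langle M\omega,g(Z)\rangle+c\,\mathrm{tr}_dM^2\\&\ge\mathrm{Var}\big(g(Z)-cMP\omega\big)+c^2\big(\mathrm{tr}_dM^2-\|MP\|^2\big).\end{aligned}\tag{13}$$

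*Proof.* By translating the argument of $g$, assume that $EZ=0$. Put $N=M(I-cP)$ and $b=a(1+\rho)$. After expanding the variance on its right side, (13) becomes

$$R:=2E\langle N\omega,g(Z)\rangle-bE\|Z\|^2+a\rho\|A\|^2\le c(1-c)\,\mathrm{tr}_dM^2.$$

Define the convex function

$$\Psi(x,y)=\sup_z\big(2\langle x,g(z)\rangle+2\langle y,z\rangle-b\|z\|^2\big).$$

Since $E\langle A\omega,Z\rangle=\|A\|^2$, we have $R\le E\Psi(N\omega,a\rho A\omega)-a\rho\|A\|^2$.

We now add noise that makes the two arguments independent. Set

$$\xi=N\omega+\sqrt\rho\,NP\omega',\qquad y=a\rho A\omega-a\sqrt\rho\,A\omega'.$$

These vectors are jointly Gaussian with $E\xi y^T=a\rho N(I-P)A^T=0$, so they are independent. Moreover, $E\|y\|^2=ba\rho\|A\|^2$ and

$$\mathrm{Cov}\,\xi=M\big(I-P+(1+\rho)(1-c)^2P\big)M\preceq(1+\rho)(1-c)^2M^2.$$

Completing the square gives

$$\Psi(\xi,y)=\|y\|^2/b+\sup_z\big(2\langle\xi,g(z+y/b)\rangle-b\|z\|^2\big).$$

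Apply Jensen's inequality, and then (11) with $\kappa=0$ conditionally on $y$. We obtain

$$R\le E\Psi(\xi,y)-a\rho\|A\|^2\le\frac{\mathrm{tr}_d\,\mathrm{Cov}\,\xi}b\le\frac{(1-c)^2}a\,\mathrm{tr}_dM^2=c(1-c)\,\mathrm{tr}_dM^2.\qquad∎$$

## A.3 THE PROOF OF THEOREM 1

Put $a=a_{d+1}$, $\rho=\rho_{d+1}$ and $\tau_i=\min(1,a_i/a)$. With independent standard Gaussian vectors $\zeta,\omega\in R^m$, write

$$X_i=\sqrt{s_i}\big(\sqrt{1-\tau_i}\,\zeta_i+\sqrt{\tau_i}\,\omega_i\big).$$

A subscript $\omega$ means that $\zeta$ is held fixed. Let $Z=f(X)$ and $A_\zeta=E_\omega[Z\omega^T]$. Conditioning on $\zeta$ reduces the transport cost to an isotropic one.

**Lemma 5**. *We have $T(f)\ge aE\big[(1+\rho)\mathrm{Var}_\omega Z-\rho\|A_\zeta\|^2\big]\ge aE\,\mathrm{Var}_\omega Z$.*

*Proof.* Let $F_n$ be the squared norm of the degree-$n$ Hermite component of $Z$ as a function of $\omega$. Then $F_1=\|A_\zeta\|^2$ and $\sum_{n\ge1}F_n=\mathrm{Var}_\omega Z$. The bracket equals $F_1+(1+\rho)\sum_{n\ge2}F_n$, which proves the second inequality.

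For finite neighborhoods, (2) shows that raising $\rho_i$ to $\rho$ for all $i>d$ cannot increase $T(f)$. After this change, $\rho_i=1-\tau_i+\tau_i\rho$ for every $i$. Hence $Y$ can be generated by keeping $\zeta$ and replacing $\omega$ by $\rho\omega+\sqrt{1-\rho^2}\,\omega'$. The cost is then $E\sum_n\beta(1-\rho^n)F_n$. The coefficient equals $a$ for $n=1$ and is at least $a(1+\rho)$ for $n\ge2$.

In the infinitesimal case,

$$T(f)=\sum_i\frac{a_i}{\tau_i}E\|\partial_{\omega_i}Z\|^2\ge aE\sum_nnF_n,$$

which gives the claim with $\rho=1$. ∎

Write $h^*(x)=Cx$. Since $E\langle X-CX,CX\rangle=\sum_{i\le d}e_i=T(f^*)$, expanding the square gives

$$J-J^*=E\|h-h^*\|^2+T(f)-2E\langle(I-C)X,h\rangle+\sum_{i\le d}e_i.\tag{14}$$

Define diagonal matrices $B$ and $N$ by

$$B_{ii}=c_i\sqrt{s_i\tau_i}=\sqrt{e_i/a},\quad N_{ii}=aB_{ii}\quad(i\le d),\qquad B_{ii}=0,\quad N_{ii}=\sqrt{s_i}\quad(i>d).$$

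We have $E[\omega_i\mid X]=\sqrt{\tau_i/s_i}\,X_i$, so $E[N\omega\mid X]=(I-C)X$. As $h$ is a function of $X$, (14) becomes

$$J-J^*=E\|h-h^*\|^2+T(f)-2E\langle N\omega,h\rangle+a\|B\|^2.\tag{15}$$

Given $\zeta$, the vector $h^*$ equals $B\omega$ plus a constant. Hence

$$\mathrm{Var}_\omega(h-h^*)=\mathrm{Var}_\omega h-2E_\omega\langle B\omega,h\rangle+\|B\|^2.\tag{16}$$

By A2, $e_i\ge e_d$ for $i\le d$.

(a): Assume (C1), and put $\kappa=1-\eta\in[0,1]$. Then $(\kappa+a)e_d\ge s_{d+1}$. By (15), (16) and Lemma 5,

$$J-J^*-\eta E\|h-h^*\|^2\ge E\Big[\kappa\,\mathrm{Var}_\omega h+a\,\mathrm{Var}_\omega Z-2E_\omega\langle(N+\kappa B)\omega,h\rangle+(\kappa+a)\|B\|^2\Big].$$

The first $d$ coordinates of $(N+\kappa B)\omega$ have variances $(\kappa+a)^2e_i/a\ge(\kappa+a)s_{d+1}/a$. These variances sum to $(\kappa+a)^2\|B\|^2$, and the others are at most $s_{d+1}$. By (12), the bracket is nonnegative.

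(b): Assume (C2). Then $\rho>0$, so A2 gives $r:=e_{d+1}/e_d\le1$. Put $M=N+B$ and $c=1/(1+a)$, and let $P^*$ project onto the first $d$ coordinates. We have

$$M_{ii}^2\ge(1+a)^2e_d/a\quad(i\le d),\qquad M_{ii}^2\le s_{d+1}=(1+a)^2e_{d+1}/a\quad(i>d).$$

Thus $cMP^*=B$ and $c\,\mathrm{tr}_dM^2=(1+a)\|B\|^2$. Apply Lemma 4 for each $\zeta$, with its projection $P$. Together with (15), (16) and Lemma 5, it gives

$$J-J^*\ge E\Big[\|E_\omega(h-h^*)\|^2+\mathrm{Var}_\omega(h-cMP\omega)+c^2(S_1-S_2)\Big],$$

where $S_1=\sum_{i\le d}M_{ii}^2(1-P_{ii})$ and $S_2=\sum_{i>d}M_{ii}^2P_{ii}$.

Since $\mathrm{tr}\,P=d$, we have $S_2\le rS_1$. Also $S_1+S_2=\|M(P-P^*)\|^2$. Therefore

$$c^2(S_1-S_2)\ge\tfrac{1-r}{1+r}\,\|cMP-B\|^2.$$

Use $x^2+\frac{1-r}{1+r}y^2\ge\frac{1-r}2(x+y)^2$ and the triangle inequality. The last two terms in the bracket then sum to at least $\frac{1-r}2\mathrm{Var}_\omega(h-B\omega)$. This proves (4). ∎

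## A.4 THE PROOF OF THEOREM 2

(a): We bend the last feature into the first discarded direction. Put $u=x_d/\sqrt{s_d}$, $v=x_{d+1}/\sqrt{s_{d+1}}$ and $b=c_d\sqrt{s_d}$. Take smooth compactly supported functions $\phi(u,v)$ and $\psi(u)$.

The plane curve $\Gamma(r)=(br,\delta\psi(r))$ has arclength $L(r)=\int_0^r\sqrt{b^2+\delta^2\psi'^2}$. Encode the last feature by $f_d=L(u+\delta\phi/b)$. Decode it by $\Gamma\circ L^{-1}$ into coordinates $d$ and $d+1$, and leave the other features as in (3). The resulting decoder is 1-Lipschitz. With remainders bounded in $C^1$,

$$f_d=bu+\delta\phi+\frac{\delta^2}{2b}\int_0^u\psi'^2+O(\delta^3),\qquad h_d=bu+\delta\phi,\qquad h_{d+1}=\delta\psi+\frac{\delta^2}b\phi\psi'+O(\delta^3).$$

By (2), the bilinear form of $T$ satisfies $T(u,\chi)=a_dE[u\chi]$. Also $E[u\int_0^u\psi'^2]=E\psi'^2$, $E[v\psi(u)]=0$ and $(1-c_d)\sqrt{s_d}=a_db$. When we substitute into (14), the terms of order $\delta$ cancel and

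$$J-J^*=\delta^2\Big(E\phi^2+T(\phi)+E\psi^2+a_dE\psi'^2-\frac{2\sqrt{s_{d+1}}}bE[v\phi\psi']\Big)+O(\delta^3).$$

Let $H_\ell$ be the orthonormal Hermite polynomials, so that $H_\ell'=\sqrt\ell H_{\ell-1}$. For $\psi=H_\ell(u)$ and $\phi=\theta vH_{\ell-1}(u)$, the bracket equals

$$(1+w(\ell))\,\theta^2-2\theta\sqrt{\ell s_{d+1}}/b+1+\ell a_d.$$

Under (5), this is negative for some $\theta$. By dominated convergence, it remains negative after a sufficiently wide smooth cutoff of $\phi$ and $\psi$. A small $\delta$ then gives $J<J^*$. This construction does not use the ordering of the variances.

(b): Suppose that $\rho_{d+1}=0$. Then $w(\ell)=\beta=a_{d+1}$, and the left side of (5) tends to $(1+a_{d+1})e_d$. So (5) holds for large $\ell$ whenever (C1) fails.

(c): For the general bound, put $A=a_d$, $a=a_{d+1}$, $\rho=\rho_{d+1}$ and $R=s_{d+1}/s_d$. Condition (C1) reads

$$\Phi(\beta):=\frac{1+a}{1+A}\cdot\frac A{1+A}\ge R.$$

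Both factors are nondecreasing in $\beta$, so

$$\Phi(16\beta)\ge\frac{16(1+A)}{1+16A}\,\Phi(\beta).\tag{17}$$

Suppose that (5) fails for every $\ell$. We show that (C1) or (C2) holds at $16\beta$, which means that $\beta\ge\beta_0/16$.

If $A\le1/4$, take $\ell=\lceil1/A\rceil$. Then $w(\ell)\le a+(\ell-1)A\le a+1$ and $1/\ell\le A$. Hence

$$R\le\frac{2A(2+a)}{(1+A)^2}\le4\Phi(\beta)\le\Phi(16\beta).\tag{18}$$

If $A>1/4$ and (C2) fails at $16\beta$, then $16a(\sqrt{1+\rho}-1)<1$. Since $\sqrt{1+\rho}-1\ge\rho/3$, we get $a\rho<3/16$. It follows that $\rho(1+A)\le5a\rho<15/16$. Equivalently,

$$1-\rho>\frac{1+16A}{16(1+A)}.$$

In particular, $\rho<1$ and $w(\ell)\le\beta=a/(1-\rho)$. Letting $\ell\to\infty$ gives $R\le\Phi(\beta)/(1-\rho)$, and (17) gives $R\le\Phi(16\beta)$. ∎

In the infinitesimal case, $R=A/a$. The first inequality in (18) is then impossible for $a\le1/5$, which gives the third row of Table 1.

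## A.5 THE PROOF OF THEOREM 3

(a): Write $h=(h_1,h_2)\in R^d\times R^{m-d}$ and put $\kappa=1-\eta$. The first-order condition for $\varphi^*$ states that, for every square-integrable $\varphi$,

$$E\langle U-W,\varphi(U)\rangle=\tfrac\beta2E\langle W-W',\varphi(U)-\varphi(U')\rangle.$$

Applying it to $\varphi(U)=E[h_1(X)\mid U]-W$ gives

$$J-J^*=E\|h-h^*\|^2+\tfrac\beta2EG-2E\langle V,h_2(X)\rangle,$$

where

$$G=\|f(X)-f(Y)\|^2-2\langle W-W',h_1(X)-h_1(Y)\rangle+\|W-W'\|^2.$$

Since $g$ is 1-Lipschitz, $G\ge0$.

Let $E_\zeta$ denote expectation when $W,W'$ are drawn independently from $\gamma_\zeta$. The signals are recovered by inverting $\varphi^*$, and the noises are drawn as in A3. This is well defined because (6) implies $\int\gamma_\zeta\,d\pi\le\Lambda\,\mathrm{law}(W)$.

Let $\chi\le1$ be the density of $\mathrm{law}(W)$ with respect to $\int\gamma_\zeta\,d\pi$. We apply (6) to the two nonnegative terms and rewrite the noise term exactly. This gives

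$$\Lambda\big(J-J^*-\eta E\|h-h^*\|^2\big)\ge\int E_\zeta\Big[\kappa\|h-h^*\|^2+\tfrac\beta2G-2\langle\Lambda\chi(W)V,h_2\rangle\Big]\pi(d\zeta).$$

Given $X$, add to $\Lambda\chi(W)V$ a fresh centered Gaussian with covariance $\Lambda^2(tI-\chi(W)^2S(U))$. The sum $\tilde V$ has law $N(0,\Lambda^2tI)$ and is independent of $W$. The expected inner product with $h_2$ is unchanged.

Put $\xi=((\kappa+\beta)(W-\zeta),\tilde V)$. Under $E_\zeta$, the points $X$ and $Y$ are independent copies. The integrand is therefore at least

$$\kappa\,\mathrm{Var}_\zeta h+\beta\,\mathrm{Var}_\zeta f-2E_\zeta\langle\xi,h\rangle+(\kappa+\beta)db^2.$$

This is nonnegative by (12), because $\beta(\kappa+\beta)b^2\ge\Lambda^2t$.

(b): We verify the hypotheses for the stated kernel. Constants $C$ may change between occurrences and do not depend on $m$.

Since $\ln p$ is Lipschitz, the conditional density of $U'$ given $U=u$ lies between $C^{-1}e^{-\|u-u'\|^2/\epsilon}$ and $Ce^{-\|u-u'\|^2/4\epsilon}$. The density of $U$ lies between two constant multiples of $p^2$.

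Let $K\varphi(u)=E[\varphi(U')\mid U=u]$. Then $\nabla K\varphi(u)=\mathrm{Cov}(\varphi(U'),U'\mid U=u)/\epsilon$, so $\mathrm{Lip}(K\varphi)\le C_1\mathrm{Lip}(\varphi)$ for some constant $C_1$. The first-order condition yields

$$(1+\beta)\varphi^*=\mathrm{id}+\sum_{n\ge1}\Big(\frac\beta{1+\beta}\Big)^nK^n\,\mathrm{id}.$$

If $\beta C_1\le1/3$, the sum is $\frac12$-Lipschitz. Hence $\varphi^*$ is a bi-Lipschitz bijection of $R^d$.

It follows that $W$ has a density $\nu$ with $\nu(w')\le C\nu(w)e^{C\|w-w'\|}$. The density of $(W,W')$ is at least $C^{-1}\nu(w)e^{-C_2\|w-w'\|^2}$ for some $C_2$.

Choose $b$ with $1/(4b^2)>C_2$, and let $\pi$ be a large multiple of $\mathrm{law}(W)$. The first inequality in (6) follows from the bound on $\nu$. The density of $\int\gamma_\zeta\otimes\gamma_\zeta\,d\pi$ is at most

$$C\nu(w)\exp\big(C\|w-w'\|-\|w-w'\|^2/4b^2\big).$$

This gives the second inequality in (6) for some $\Lambda$. ∎

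## A.6 THE PROOF OF THEOREM 4

Let $\mu^*\propto e^{-Q/\lambda_2}\mu$. This law is Gaussian, with variances $\sigma_i$ given by

$$\frac1{\kappa_i\sigma_i}=\frac1{\kappa_is_i}+\frac2{\lambda_2}.$$

Thus (9) is equivalent to $(1-c)\sigma_d\ge\sigma_{d+1}$. Let $J^{c*}$ be the value of the linear configuration. For every $p$ with $\mathrm{KL}(p\|\mu)<\infty$,

$$E_pQ+\lambda_2\mathrm{KL}(p\|\mu)=J^{c*}+\lambda_2\mathrm{KL}(p\|\mu^*).$$

(a): Assume (9), and put $\lambda=2(1-c)\sigma_1$. Then $1/\lambda=1/\lambda_0+1/\lambda_2$, so $\lambda\le\min(\lambda_1,\lambda_2)$. Let $D_j$ be the function of Lemma 2 for $a=\beta$ and the decoder $g(\cdot+z_j)$. By definition,

$$\|x-h(x)\|^2+\beta\|f(x)-z_j\|^2\ge Q(x)-D_j(x).\tag{19}$$

Let $\bar p$ be the joint law of $(x,j)$. The chain rule for KL divergence, the Gibbs inequality and Lemma 2 give

$$J^c-J^{c*}\ge\lambda\,\mathrm{KL}(\bar p\|\mu^*\otimes q)-E_{\bar p}D_j(x)\ge-\lambda\ln\sum_jq_jE_{\mu^*}e^{D_j/\lambda}\ge0.$$

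(b): Suppose that (9) fails. Then (5) holds for large $\ell$ with data law $\mu^*$ and all $\rho_i=0$. In this case $T(f)=\beta\,\mathrm{Var}\,f$. Take the autoencoder of Appendix A.4(a), keep $p=\mu^*$ and $p_{j|x}=q_j$, and place every anchor at $E_{\mu^*}f$. This gives $J^c<J^{c*}$.

(c): If $\lambda_1\ge\lambda_0$, then (19) and the Gibbs inequality give $e^{(Q-L)/\lambda_0}\le\sum_jq_je^{D_j/\lambda_0}$. Under (9), Lemma 2 applies to $\mu$ and yields $E_\mu e^{(Q-L)/\lambda_0}\le1$. Markov's inequality for the product over the $n$ samples proves (10). ∎

## A.7 THE PROOF OF THEOREM 5

The objective splits as $J=\sum_j\pi_jJ_j$, where $J_j$ is the objective under component $j$. Each component satisfies (C2), because $\beta\ge3$ and $\Sigma_j\preceq I$. Let $J_j^*$ be its minimum. It is attained by a 1-Lipschitz affine encoder $f_j^*$ and a decoder $z\mapsto\theta_j+O_jz$, where $O_j$ has orthonormal columns.

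(a): We construct one autoencoder $(\tilde f,\tilde g)$ that nearly attains all these minima. Put

$$\psi_j(x)=\max_{l\ne j}\frac{\langle x-\theta_j,\theta_l-\theta_j\rangle}{\|\theta_l-\theta_j\|},\qquad\phi_j=\min\{1,(2-4\psi_j/\Delta)_+\}.$$

The sets $\{\phi_j>0\}=\{\psi_j<\Delta/2\}$ are disjoint. Let $R=\sqrt d+\Delta$, and let $\Pi$ project onto the centered ball of radius $R$ in $R^d$. With $\zeta_j=(j(D+4R),0,\dots,0)$, set

$$\tilde f=\sum_j\phi_j\cdot(\zeta_j+\Pi f_j^*).$$

Then $\|\nabla\tilde f\|^2\le Ck^2(d+D^2)$ almost everywhere.

On the ball of radius $R$ around $\zeta_j$, set $\tilde g(z)=\theta_j+O_j(z-\zeta_j)$. Distinct balls are at least $D+2R$ apart, while any two image points are at most $D+2R$ apart. So $\tilde g$ is 1-Lipschitz on the union of the balls. Extend it by Kirszbraun's theorem, and then project onto the convex hull of the images of the balls.

Under component $j$, this autoencoder has the same pointwise loss as the optimal one when $\psi_j<\Delta/4$ and $\|f_j^*\|<R$. By Gaussian tail bounds, this event fails with probability at most $ke^{-\Delta^2/32}$.

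Let $P$ project onto the direction space of the convex hull, which has dimension at most $k(d+1)$. Both $\tilde g(\tilde f(x))$ and $h_j^*(x)$ lie in the affine span of the hull. Hence

$$\|x-\tilde g(\tilde f(x))\|^2-\|x-h_j^*(x)\|^2\le2\|P(x-\theta_j)\|^2+2(D+2R)^2.$$

The Cauchy–Schwarz inequality now gives

$$J_j(\tilde f,\tilde g)\le J_j^*+C\beta k^3(d+D^2)e^{-\Delta^2/64}.$$

(b): For the given near-minimizer, put $\varepsilon_j=J_j(f,g)-J_j^*$. Part (a) gives $\sum_j\pi_j\varepsilon_j\le\varepsilon$. Theorem 1 gives $\varepsilon_j\ge\eta_jE_j\|h-h_j^*\|^2\ge0$, which proves the first claim.

Translating the decoder by $\theta_j-E_jh$ lowers $J_j$ by $\|E_jh-\theta_j\|^2$. By Theorem 1, this quantity is at most $\varepsilon_j$.

Let $V_j=E_j\|\nabla f\|^2$, so that $\mathrm{Var}_jf\le V_j$ by the Poincaré inequality. Since $J_j^*\le\mathrm{tr}\,\Sigma_j$, inequality (12) with $\kappa=0$ and $a=\beta/2$ gives

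$$\varepsilon_j\ge\beta V_j-2E_j\langle X-\theta_j,h\rangle\ge\frac\beta2V_j-\frac{2d}\beta.$$

Thus $V_j\le4d/\beta^2+2\varepsilon_j/\beta$.

If $\varepsilon\le\min_j\pi_j$, then $\varepsilon_j\le1$ and $V_j\le10/9$. Therefore

$$\|g(z_j)-\theta_j\|\le\sqrt{V_j}+\sqrt{\varepsilon_j}<5/2.$$

Since $g$ is 1-Lipschitz, $\|z_j-z_l\|\ge\Delta-5\ge\Delta/2$ for $j\ne l$. A wrong assignment under component $j$ thus requires $\|f(X)-z_j\|\ge\Delta/4$. By Chebyshev's inequality, this has probability at most $16V_j/\Delta^2$. Averaging over $j$ completes the proof. ∎
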